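# The Price of an Unknown Variance in Thresholding and Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian linear model with $n$ linearly independent predictors, $\nu$ residual degrees of freedom and unknown variance. We show that, for every design, the least risk inflation over all estimates is $\max\{\Lambda_\infty,\ c_\nu n^{2/(\nu+2)}\}$, up to a factor $1\pm\epsilon$ and an additive constant depending only on $\epsilon$. Here $\Lambda_\infty$ is the least inflation when the variance is known. The constant $c_\nu$ is given by a scalar variational problem and tends to $e$. For orthogonal designs, it follows that the critical number of degrees of freedom for the Donoho–Johnstone factor $2\log n$ is asymptotic to $2\log n/\log\log n$. We also find, for every design, the critical number when the maximum risk may not exceed a fixed multiple $M\ge1$ of that of least squares. The main tool is a method for Studentizing an arbitrary, possibly discontinuous, estimate at sufficiently sparse means.

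## 1 Introduction

Hodges' estimate replaces a small sample mean by zero. It gains at zero and loses nearby. DasGupta and Johnstone (2014) quantified both effects, related them to hard thresholding of many means, and asked which threshold best balances them. They noted that one can threshold the $t$ statistic when the variance is unknown, and they left the corresponding optimality questions open. We study these questions for many means, and more generally for regression.

In canonical form, a Gaussian linear model with $n$ linearly independent predictors and $n+\nu$ observations consists of independent variables

$$X=\theta+\sigma Z,\quad Z\sim N_n(0,I),\qquad S\sim\sigma^2\chi^2_\nu ,\tag{1.1}$$

where $\theta\in\mathbb R^n$ and $\sigma>0$ are unknown. Each subset $\gamma$ of the predictors spans a subspace $V_\gamma\subset\mathbb R^n$ of dimension $|\gamma|$. Coordinate subspaces give the *sequence model*. The prediction risk of an estimate $\delta$ is

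$$R(\theta,\sigma,\delta)=\sigma^{-2}E|\delta-\theta|^2 .$$

The usual standard of comparison is $b_*(\theta/\sigma)$, where

$$b_*(\theta)=1+\min_\gamma\{\operatorname{dist}^2(\theta,V_\gamma)+|\gamma|\}.$$

More generally, call $b$ a *benchmark* if

$$b_*\le b\le n+1,\qquad b(0)=1,\qquad b(t\theta)\le b(\theta)\quad(0\le t\le1).$$

One plus the number of nonzero coefficients, the kind of benchmark used by Foster and George (1994), is another example. The least *risk inflation* is

$$\Lambda_\nu=\inf_\delta\ \sup_{\theta,\sigma}\ \frac{R(\theta,\sigma,\delta)}{b(\theta/\sigma)}.\tag{1.2}$$

Let $\Lambda_\infty$ denote the same quantity when $\sigma$ is known. In the sequence model with $b=b_*$, Donoho and Johnstone (1994) proved that $\Lambda_\infty\sim2\log n$.

There are two sources of information about $\sigma$. One is $S$, which is imprecise when $\nu$ is small. The other is $X$, which is very informative if $\theta$ is sparse. However, $X$ alone cannot distinguish pure noise from a dense signal observed with little noise. We determine the cost of this ambiguity. The results are as follows.

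a) For every design and benchmark, $\Lambda_\nu$ equals
$$\max\{\Lambda_\infty,\ c_\nu n^{2/(\nu+2)}\}$$
up to a factor $1\pm\epsilon$ and an additive constant depending only on $\epsilon$ (Theorem 3). *The second term does not depend on the design.*

b) In the sequence model with $b=b_*$, the critical value of $\nu$ for retaining the factor $2\log n$ is asymptotic to $2\log n/\log\log n$ (Corollary 2). Hard thresholding of the $t$ statistics at a nonrandom level needs $\nu/\log n\to\infty$ (Example 2).

c) Any estimate designed for known variance has a version that uses neither $\sigma$ nor $S$. At sufficiently sparse means, its risk is at most $1+\epsilon$ times the original risk at a slightly higher noise level, plus an explicit remainder (Theorem 2). No continuity is assumed, and this theorem allows more predictors than observations.

d) Suppose the maximum risk may not exceed $Mn$, for a fixed $M\ge1$. Then, for every design, the critical value of $\nu$ is
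$$\frac{2\log n}{\log(1+M)-M/(1+M)}.$$
If $\nu$ exceeds this by a fixed factor, inflation $(1+\epsilon)\Lambda_\infty+O(1)$ is attainable. If $\nu$ falls short by a fixed factor, the risk at zero is at least a power of $n$ (Theorem 4). For exactly minimax estimates, the critical value is about $10.35\log n$.

The closest earlier work is that of Baraud, Giraud and Huet (2009), Giraud (2008) and Verzelen (2012). The first two papers give oracle inequalities with unknown variance for particular selection and mixing rules, without determining the optimum (1.2). Verzelen shows that joint adaptation to sparsity and variance can be costly in ultra-high dimension. Our lower bounds share his idea of confusing pure noise with a signal observed at a lower noise level. Comminges, Collier, Ndaoud and Tsybakov (2021) give optimal rates for sparse vectors with unknown noise. For restricted minimax problems, see Bickel (1983) and Brown and Low (1996). Thresholding estimates that are also minimax were constructed by Zhou and Hwang (2005).

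Our results concern large $n$, and do not settle the question of DasGupta and Johnstone for a single mean. For general designs, we make no claim of computational efficiency.

## 2 Risk Inflation with Unknown Variance

Estimates may use auxiliary randomization. By Jensen's inequality, averaging it out does not increase the risk. We have $\Lambda_\infty\le\Lambda_\nu\le n$, because $S$ can be simulated when $\sigma$ is known, and $X$ has risk $n$. Constants $C,c>0$ may change from line to line. They never depend on $n$, $\nu$, $\theta$, $\sigma$, the design or the benchmark.

We use the Chernoff bound

$$P(\chi^2_\nu\le u\nu)\le e^{-\nu I(u)},\qquad I(u)=\tfrac12(u-1-\log u),\qquad 0<u\le1.\tag{2.1}$$

We also use a theorem of Leung and Barron (2006). If $\sigma=1$ is known and the positive numbers $\pi_\gamma$ have sum at most one, then some estimate has risk at most $\min_\gamma\{\operatorname{dist}^2(\theta,V_\gamma)+|\gamma|+4\log(1/\pi_\gamma)\}$ at every $\theta$. The choice $\pi_\gamma=e^{-1}n^{-|\gamma|}$ gives

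$$\Lambda_\infty\le4+4\log n.\tag{2.2}$$

### 2.1 A Scalar Problem

Let $\nu\ge1$. Call a measurable function $h:(0,\infty)\to[0,1]$ *feasible* if

$$E\,h(u\chi^2_\nu)^2\le u\quad\text{for all }u>0.\tag{2.3}$$

Define

$$A(h)=\int_0^\infty(1-h(w))^2\,\frac{w^{\nu/2-1}}{2^{\nu/2}\Gamma(\nu/2)}\,dw,\qquad a_\nu=\inf_{h\text{ feasible}}A(h).$$

Put $a_0=1$ and, for all $\nu\ge0$,

$$c_\nu=a_\nu^{2/(\nu+2)},\qquad L=c_\nu n^{2/(\nu+2)}.$$

Thus $na_\nu L^{-\nu/2}=L$.

**Proposition 1** *We have $0<c_\nu\le e$, and $c_\nu\to e$ as $\nu\to\infty$.*

*Proof* By Markov's inequality, $h=1_{\{w>\nu\}}$ is feasible. It has

$$A(h)=\frac{(\nu/2)^{\nu/2}}{\Gamma(1+\nu/2)}\le e^{\nu/2}.\tag{2.4}$$

Conversely, let $h$ be feasible and $0<u<1$. Then $E(1-h(u\chi_\nu^2))^2\ge(1-\sqrt u)^2$. The density of $u\chi^2_\nu$ is $u^{-\nu/2}e^{-w/(2u)}$ times the weight in $A$. Therefore, for $x\ge0$,

$$A(h)\ge(ue^x)^{\nu/2}\big[(1-\sqrt u)^2-P(\chi^2_\nu<x\nu)\big].$$

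Taking $x=0$ proves positivity. Taking $x<1$ gives $\liminf c_\nu\ge ue^x$. Now let $u,x\uparrow1$. ∎

### 2.2 Normal Priors and Behavior at Zero

Both lower bounds come from one family of priors. For $0<B\le1$, let $\pi_B$ set $\sigma^2=B$ and draw $\theta$ from $N_n(0,(1-B)I)$. In particular, $\pi_1$ is concentrated at $\theta=0$, $\sigma=1$.

**Lemma 1** *For any estimate $\delta$ with $R(0,1,\delta)<\infty$, there is a function $h$ with values in $[0,1]$ such that, for all $0<B\le1$,*

$$\int R\,d\pi_B\ \ge\ n(1-B)+\frac nB\,E\big(h(B\chi_\nu^2)-B\big)^2.\tag{2.5}$$

*Proof* We may take $\delta$ to be nonrandomized. Under every $\pi_B$, the vector $X$ is $N_n(0,I)$ and independent of $S$, and the posterior mean of $\theta$ is $(1-B)X$. Hence

$$E|\delta-\theta|^2=nB(1-B)+E|\delta-(1-B)X|^2.$$

Put $h(s)=1-n^{-1}E[X\cdot\delta(X,s)]$, which does not depend on $B$. By the Cauchy–Schwarz inequality, $E|\delta(X,s)-(1-B)X|^2\ge n(h(s)-B)^2$. Truncating $h$ to $[0,1]$ can only decrease the right side. ∎

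**Theorem 1** *The following hold for every design and benchmark, and all $n\ge1$ and $\nu\ge0$.*

*(a) There is an absolute constant $C$ such that $L\le\Lambda_\nu+C\sqrt{1+\Lambda_\nu}$. Moreover, $\Lambda_0=n$.*

*(b) Let $M\ge1$ and $0<B<1/(1+M)$, and put $\beta=1-B-\sqrt{B(M-1+B)}$. Then $\beta>0$, and every estimate with maximum risk at most $Mn$ satisfies*

$$R(0,1,\delta)\ge\tfrac12\beta^2n\exp\{-\nu I(B)-\sqrt\nu/\beta\}.$$

*Proof* (a) Let $\delta$ have inflation $\Lambda\le\Lambda_\nu+1\le n+1$. Since $b(0)=1$ and $b\le n+1$, Lemma 1 and the triangle inequality in $L^2$ give

$$nE(1-h(\chi_\nu^2))^2\le\Lambda,\qquad E\,h(B\chi_\nu^2)^2\le B\Lambda',\tag{2.6}$$

where $\Lambda'=(1+\sqrt{\Lambda+2})^2$. The second inequality holds trivially for $B>1$ too.

If $\nu=0$, then $h$ is a constant. Letting $B\to0$ shows that it is zero, so $\Lambda\ge n$.

If $\nu\ge1$, put

$$w_0=\nu/\sqrt{\Lambda'},\qquad \tilde h=\max(h,1_{\{w>w_0\}}),\qquad \Lambda''=\Lambda'+\sqrt{\Lambda'}.$$

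By Markov's inequality, $E\,\tilde h(B\chi^2_\nu)^2\le B\Lambda''$ for all $B>0$. Thus $\tilde h(\cdot/\Lambda'')$ is feasible, and $A(\tilde h)\ge a_\nu(\Lambda'')^{-\nu/2}$. The first inequality in (2.6) now gives

$$\Lambda\ \ge\ ne^{-w_0/2}A(\tilde h)\ \ge\ na_\nu\big(\Lambda''e^{1/\sqrt{\Lambda'}}\big)^{-\nu/2}.$$

The quantity in parentheses is at least $\Lambda$. It follows that it is at least $L$. It is also at most $\Lambda+C\sqrt{1+\Lambda}$, which proves (a).

(b) Since $(1-B)^2-B(M-1+B)=1-B(1+M)$, we have $\beta>0$. By (2.5), $E(h(B\chi_\nu^2)-B)^2\le B(M-1+B)$. Hence

$$E(1-h(B\chi_\nu^2))^2\ge\beta^2.$$

By Chebyshev's inequality, the event $\{\chi^2_\nu\ge\nu-2\sqrt\nu/\beta\}$ contributes at least $\beta^2/2$ to this expectation. On that event, the log likelihood ratio of $\sigma^2=1$ to $\sigma^2=B$, evaluated at $S=B\chi^2_\nu$, is

$$\tfrac\nu2\log B+\tfrac12(1-B)\chi^2_\nu\ \ge\ -\nu I(B)-\sqrt\nu/\beta.$$

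Change the measure, and apply (2.5) with the prior $\pi_1$. ∎

### 2.3 Studentizing an Arbitrary Estimate

For a general design, we have no description of an estimate that nearly attains $\Lambda_\infty$. In particular, we cannot assume that it tolerates an estimated variance. The construction in this section uses it only through its risk function.

Here $\{V_m\}$ may be any finite family of subspaces of $\mathbb R^n$. Choose weights such that

$$\lambda_m\ge\dim V_m,\qquad\sum_me^{-\lambda_m}\le2,\tag{2.7}$$

and put

$$\kappa(\theta)=1+\min_m\{\operatorname{dist}^2(\theta,V_m)+\lambda_m\}.$$

**Lemma 2** *Let $Y=\theta+\zeta Z$, where $\zeta>0$. Suppose $\kappa=\kappa(\theta/\zeta)\le n$, and let $m_0$ attain the minimum defining $\kappa$. There is a random variable $\Xi\ge0$ such that*

$$\operatorname{dist}^2(Y,V_{m_0})\le\zeta^2(n+\kappa+\Xi),$$

$$\operatorname{dist}^2(Y,V_m)\ge\zeta^2(n-4\kappa-12\lambda_m-\Xi)\quad\text{for all }m.$$

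*Moreover, $E\Xi^4\le Cn^2$ and $P(\Xi>\alpha n)\le Ce^{-c\alpha^2n}$ for $0<\alpha\le1$, with absolute constants.*

*Proof* Take $\zeta=1$. Let $f$ be the component of $\theta$ orthogonal to $V_{m_0}$, so that $|f|^2+\lambda_{m_0}\le\kappa$. Let $P_m$ be the projection on $V_m+V_{m_0}$. Since $E\exp(|P_mZ|^2/4)\le\exp\{(\lambda_m+\lambda_{m_0})/2\}$, the variable

$$\xi=\max_m\big(\tfrac14|P_mZ|^2-\tfrac12\lambda_{m_0}-\tfrac32\lambda_m\big)_+$$

satisfies $Ee^\xi\le3$. Now $\operatorname{dist}^2(Y,V_{m_0})\le|f+Z|^2$, while

$$\operatorname{dist}^2(Y,V_m)\ge|f+Z|^2-2|f|^2-2|P_mZ|^2\ge|f+Z|^2-4\kappa-12\lambda_m-8\xi.$$

Take $\Xi=\big||Z|^2-n+2f\cdot Z\big|+8\xi$. The moment and tail bounds follow from $Ee^\xi\le3$ and the standard bounds for chi-square and normal variables. ∎

**Theorem 2** *For each $0<\epsilon<1$ there are $\rho,C>0$, depending only on $\epsilon$, with the following property. Assume (2.7). Let $\delta:\mathbb R^n\to\mathbb R^n$ be measurable, and put $r(\theta)=E|\delta(\theta+Z)-\theta|^2$. Then there is an estimate $\tilde\delta$, using neither $\sigma$ nor $S$, such that*

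$$R(\theta,\sigma,\tilde\delta)\le(1+\epsilon)\sup_{1-\epsilon\le t\le1}r(t\theta/\sigma)+C\Big(1+\frac{\kappa^2}n\Big)\tag{2.8}$$

*whenever $\kappa=\kappa(\theta/\sigma)\le\rho n$.*

The idea is to apply $\delta$ to a sequence of randomly perturbed copies of the data. One copy has exactly the noise distribution for which $\delta$ was designed. We do not know which one, but it occurs early enough that competing with it is cheap.

*Proof* Fix $0<\eta<1/10$, small in terms of $\epsilon$. Constants may depend on $\eta$. Write $Q=1+\kappa^2/n$. We take $\rho\le1/2$, so that $n\ge2$.

*Step 1: construction when $1-3\eta\le\sigma^2\le1$.* Draw an independent $Z_1\sim N_n(0,I)$. Following the splitting device in Nemirovski (2000), put

$$Y=X+\sqrt\eta\,Z_1,\qquad W=X-\sigma^2Z_1/\sqrt\eta.$$

These are independent normal vectors with mean $\theta$. The coordinates of $Y$ have variance $\zeta^2=\sigma^2+\eta\le2$, and those of $W$ have variance at most $2/\eta$. Only $Y$ is observable. Define

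$$F=n^{-1}\min_m\{\operatorname{dist}^2(Y,V_m)+24\lambda_m\}.$$

Since $\kappa(\theta/\zeta)\le\kappa$, Lemma 2 gives $|F-\zeta^2|\le(26\kappa+2\Xi)/n$.

Let $\hat s$ be $F-\eta$ truncated to $[1-3\eta,1]$, and put

$$u=\sqrt n\,|\hat s-\sigma^2|,\qquad \hat W=X-\hat sZ_1/\sqrt\eta.$$

Then $Eu^4\le CQ^2$. By the Cauchy–Schwarz inequality,

$$E|\hat W-W|^2\le CQ.\tag{2.9}$$

Put $v=1+2\eta$ and $\hat a=(1+\eta-\hat s)^{1/2}$. Independently of everything so far, draw a uniform unit vector $\omega$ and independent standard Cauchy variables $C_1,C_2,\dots$. The candidate estimates are

$$d_j=\sqrt v\,\delta\big((Y+x_j\omega)/\sqrt v\big),\qquad x_j=\hat a\sqrt n+C_j.$$

Our estimate is $d_{\hat\jmath}$, where $\hat\jmath$ is the smallest minimizer of

$$|\hat W-d_j|^2+64\eta^{-2}\log j.\tag{2.10}$$

A minimizer exists because the penalty tends to infinity.

*Step 2: one candidate sees exactly the right noise.* Let $a=(1+\eta-\sigma^2)^{1/2}$. Then $\zeta^2+a^2=v$, and both $a^2$ and $\hat a^2$ lie in $[\eta,4\eta]$.

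The density of $\chi_n$ is bounded by an absolute constant and has its mode at $\sqrt{n-1}$. Its logarithm has second derivative at most $-1$. Consequently the density $p$ of $a\chi_n$ satisfies

$$p(x)\le\frac C{1+(x-a\sqrt n)^2}.$$

Let $q$ be the density of $x_j$ given $Y$. Since $\sqrt n|\hat a-a|\le u/(2\sqrt\eta)$, we have $p\le Kq$, where $K=C(1+u^2)$.

For the analysis only, perform rejection sampling. Draw independent uniform variables $U_j$, and let $J$ be the first $j$ such that $U_j\le p(x_j)/(Kq(x_j))$. Given $(Y,\omega)$, the index $J$ is geometric with mean $K$, and $x_J$ has density $p$. Thus $x_J\omega$ is $N_n(0,a^2I)$ and is independent of $Y$. Therefore $Y+x_J\omega\sim N_n(\theta,vI)$, and

$$E|d_J-\theta|^2=v\,r(\theta/\sqrt v),\qquad E\log J\le EK\le CQ.\tag{2.11}$$

*Step 3: the cost of selection.* Write $\ell_j=|d_j-\theta|^2$. Let $G_j$ be the component of $W-\theta$ in the direction of $d_j-d_J$, with $G_j=0$ if $d_j=d_J$. The collection $(J,d_1,d_2,\dots)$ is independent of $W$. Conditionally on it, each $G_j$ is centered normal with variance at most $2/\eta$. Hence

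$$E\sup_j\big(\eta G_j^2/8-2\log j\big)\le\log\sum_j\sqrt2\,j^{-2}\le1.\tag{2.12}$$

Comparing (2.10) at $\hat\jmath$ and at $J$ gives

$$\ell_{\hat\jmath}\le\ell_J+64\eta^{-2}(\log J-\log\hat\jmath)+2(\hat W-\theta)\cdot(d_{\hat\jmath}-d_J).$$

The last term is at most

$$\eta(\ell_{\hat\jmath}+\ell_J)+4\eta^{-1}\big(G_{\hat\jmath}^2+|\hat W-W|^2\big).$$

Rearrange, take expectations, and use (2.9), (2.11) and (2.12). This gives

$$(1-\eta)E\ell_{\hat\jmath}\le(1+\eta)v\,r(\theta/\sqrt v)+CQ.$$

For small $\eta$ we have $\sigma/\sqrt v\in[1-\epsilon,1]$. By rescaling, we obtain for each $s>0$ an estimate $\delta^{(s)}$ such that

$$R(\theta,\sigma,\delta^{(s)})\le(1+\epsilon/2)\sup_{1-\epsilon\le t\le1}r(t\theta/\sigma)+CQ\tag{2.13}$$

whenever $(1-3\eta)s\le\sigma^2\le s$.

*Step 4: choosing the scale.* Put

$$D=n^{-1}\min\{\operatorname{dist}^2(X,V_m):\lambda_m\le\rho n\}.$$

If no such $m$ exists, the theorem is vacuous. By Lemma 2, $|D/\sigma^2-1|\le16\rho+\Xi/n$. For $\rho$ small in terms of $\eta$, the event

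$$\Omega=\{|\log(D/\sigma^2)|\le\eta^2,\ |Z|^2\le2n\}$$

therefore has probability at least $1-Ce^{-cn}$.

Draw an independent $U$, uniform on $[0,\eta)$. Let $\log s^*$ be the smallest point of the grid $U+\eta\mathbb Z$ that is at least $\log D+\eta$. Define $\tilde\delta$ as the projection of $\delta^{(s^*)}$ on the ball with center $X$ and radius $2\sqrt{nD}$.

On $\Omega$ this ball contains $\theta$, so the projection does not increase the loss. Also, every value that $s^*$ can take on $\Omega$ satisfies the condition for (2.13).

Given $U$, there is only one such value unless the grid meets the interval with center $\log\sigma^2+\eta$ and radius $\eta^2$. That happens with probability $2\eta$, and then there are at most two values. Summing over these values shows that $\Omega$ contributes at most $1+2\eta$ times the right side of (2.13).

Finally, the normalized loss never exceeds $2|Z|^2+8nD/\sigma^2$, whose second moment is at most $Cn^2$. So $\Omega^c$ contributes at most $Cne^{-cn}\le C$. Taking $\eta$ small proves (2.8). ∎

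**Corollary 1** *For each $0<\epsilon<1$ there are $\rho_0,C>0$, depending only on $\epsilon$, such that every design and benchmark admit an estimate $\delta_0$, using neither $\sigma$ nor $S$, with*

$$R(\theta,\sigma,\delta_0)\le\{(1+\epsilon)\Lambda_\infty+C\}\,b(\theta/\sigma)\quad\text{whenever }b(\theta/\sigma)\le\rho_0n.\tag{2.14}$$

*Proof* Take $\lambda_\gamma=2\sqrt{n|\gamma|}$. Since $\binom nd\le(en/d)^d\le e^{1.22\sqrt{nd}}$, we have $\sum_\gamma e^{-\lambda_\gamma}\le\sum_{d\ge0}e^{-0.78d}<2$. If $b\le n$, then $\kappa\le3\sqrt{nb}$, so $\kappa^2/n\le9b$.

Apply Theorem 2 to an estimate with $r\le(\Lambda_\infty+1)b$, and take $\rho_0=\rho^2/9$. The supremum in (2.8) is controlled by $b(t\theta)\le b(\theta)$. ∎

**Example 1** Let $X\in\mathbb R^n$ be the response in a regression on any $p$ predictors, possibly with $p>n$. Let $R^*$ be the minimax prediction risk over $k$-sparse coefficient vectors when $\sigma=1$ is known. Give each model of size $k$ the weight $\lambda=k\log(ep/k)$.

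If $1+\lambda\le\rho n$, Theorem 2 bounds the normalized minimax risk with unknown variance by $(1+\epsilon)R^*+C(1+\lambda^2/n)$. So the two minimax risks are asymptotically equal whenever $\lambda=o(n)$ and $1+\lambda^2/n=o(R^*)$.

### 2.4 The Global Formula

It remains to protect $\delta_0$ against dense means. Let $\mathcal U_k$ be the union of the spaces $V_\gamma$ with $|\gamma|=k$. Let $\hat y_k$ be a point of $\mathcal U_k$ nearest to $X$, and put

$$D_k=n^{-1}|X-\hat y_k|^2.$$

From now on, calculations are made in units of $\sigma$. Thus we write $\sigma=1$ and $b=b(\theta)$, although no estimate uses this information.

**Lemma 3** *Let $0\le k<n$.*

*(i) If $b\le k+1$, then $\sqrt{nD_k}\le|Z|+\sqrt k$.*

*(ii) For all $\theta$ and $y>0$, we have $P(D_k\le y)\le2^n\{eny/(n-k)\}^{(n-k)/2}$.*

*(iii) For $0<\alpha<1/10$ there are $\rho_1\in(0,\alpha/2]$ and $C,c>0$, depending only on $\alpha$, with the following property. If $k\le\rho_1n$, then for every $\theta$ there is an event $\Omega$, determined by $Z$, with $P(\Omega^c)\le Ce^{-cn}$. On it, $\big||Z|^2-n\big|\le\alpha n$ and*

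$$D_k\ge1-2\alpha,\qquad|\hat y_k-\theta|^2\le n\,\frac{D_k-1+2\alpha}{1-\alpha}.\tag{2.15}$$

*If also $b\le k+1$, then $D_k\le1+3\alpha$ and $|\hat y_k-\theta|^2\le6\alpha n$ on $\Omega$.*

*Proof* If $b\le k+1$, then $\operatorname{dist}^2(\theta,\mathcal U_k)\le k$. This gives (i).

For $|\gamma|=k$, the variable $\operatorname{dist}^2(X,V_\gamma)$ is stochastically at least $\chi^2_{n-k}$. A union bound and (2.1) give (ii).

For (iii), let $\Omega$ be the event that $\big||Z|^2-n\big|\le\alpha n$ and that, for every $|\gamma|=k$, the projection of $Z$ on $V_\gamma+\mathbb R\theta$ has length at most $\alpha\sqrt n$. The second requirement fails with probability at most $\binom nk2^{(k+1)/2}e^{-\alpha^2n/4}$. This is exponentially small if $\rho_1$ is small.

On $\Omega$, every $y\in\mathcal U_k$ satisfies $2|Z\cdot(\theta-y)|\le\alpha(n+|\theta-y|^2)$. Hence

$$\big|\,|X-y|^2-n-|\theta-y|^2\big|\le\alpha(2n+|\theta-y|^2).$$

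Apply this to $\hat y_k$, and then to a point of $\mathcal U_k$ nearest to $\theta$. ∎

**Theorem 3** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $n\ge1$ and $\nu\ge0$, every design with $n$ linearly independent predictors, and every benchmark,*

$$|\Lambda_\nu-\Lambda^*|\le\epsilon\Lambda^*+C_\epsilon,\qquad\text{where}\quad\Lambda^*=\max\{\Lambda_\infty,\ c_\nu n^{2/(\nu+2)}\}.$$

*Proof* The lower bound follows from $\Lambda_\nu\ge\Lambda_\infty$ and Theorem 1(a), which also settles $\nu=0$.

For the upper bound, let $\nu\ge1$ and fix $0<\alpha<1/10$. Constants $C$ may depend on $\alpha$, while those in $O(\alpha)$ are absolute. Since $\Lambda_\nu\le n$, we may assume that $n$ is large in terms of $\alpha$.

Take $\delta_0$ from Corollary 1 with $\epsilon=\alpha$, and put

$$\rho=\min(\rho_0,\rho_1),\qquad k=\lfloor\rho n\rfloor,\qquad k'=\lfloor(1-\alpha)n\rfloor,\qquad T=(1+6\alpha)D_k.$$

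Let $\delta_0'$ be the projection of $\delta_0$ on the ball with center $X$ and radius $\sqrt{nT}$.

If $b\le\rho n$, then $1+\alpha\le T\le1+11\alpha$ on the event $\Omega$ of Lemma 3, and so the ball contains $\theta$. By Lemma 3(i) and the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C$ to the risk. Thus

$$R(\theta,1,\delta_0')\le\{(1+\alpha)\Lambda_\infty+C\}\,b\qquad(b\le\rho n).\tag{2.16}$$

By Lemma 3(ii), there is $y_0=y_0(\alpha)>0$ such that $P(D_{k'}\le y_0)\le e^{-n}$ for all $\theta$. Choose a feasible $h$ with $A(h)\le(1+\alpha)a_\nu$, and put $\ell=(1+\alpha)(1+11\alpha)L$. Our estimate is

$$\delta=X+1_{\{y_0T\le3D_{k'}\}}\ h(\ell S/T)\,(\delta_0'-X).\tag{2.17}$$

We bound its risk in three ranges.

*Dense means: $b>k'+1$.* Since $S$ is independent of $X$, feasibility gives $E[h(\ell S/T)^2\mid X]\le\ell/T$. Hence $E|\delta-X|^2\le n\ell$, and $R\le n(1+\sqrt\ell)^2$. As $b>(1-\alpha)n$, we get

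$$R/b\le(1+O(\alpha))L+C.$$

*Intermediate means: $\rho n<b\le k'+1$.* The indicator in (2.17) ensures that $|\delta-X|^2\le3nD_{k'}/y_0$. Lemma 3(i) gives $R\le Cn$, and so $R/b\le C$.

*Sparse means: $b\le\rho n$.* The indicator equals one on $\Omega\cap\{D_{k'}>y_0\}$. The complement of this event has exponentially small probability, and $|\delta-\delta_0'|^2\le nT$ always. Therefore

$$E|\delta-\delta_0'|^2\le E\big[nT(1-h(\ell S/T))^2;\ \Omega\big]+C.$$

The $\chi^2_\nu$ density is at most the weight in $A$, so

$$E\big[(1-h(\ell S/T))^2\mid X\big]\le(T/\ell)^{\nu/2}A(h).$$

Using $T\le1+11\alpha$ on $\Omega$ and $na_\nu L^{-\nu/2}=L$, we obtain

$$E|\delta-\delta_0'|^2\le\ell(1+\alpha)^{-\nu/2}+C.$$

Together with (2.16) and $b\ge1$, this gives

$$\sqrt{R/b}\le\sqrt{(1+\alpha)\Lambda_\infty+C}+\sqrt{\ell(1+\alpha)^{-\nu/2}+C}.\tag{2.18}$$

One of the two terms is always negligible. Indeed, either $(1+\alpha)^{-\nu/2}\le\alpha^2$, or $\nu$ is bounded in terms of $\alpha$. In the second case, Proposition 1 and (2.2) give $\Lambda_\infty\le\alpha^2L$ for large $n$. In both cases, apply $(x+y)^2\le(1+\alpha)x^2+(1+\alpha^{-1})y^2$ to (2.18), with $y$ the negligible term. This yields

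$$R/b\le(1+O(\alpha))\Lambda^*+C.$$

Taking $\alpha$ small in terms of $\epsilon$ completes the proof. ∎

#### 2.4.1 Optimal Thresholding in the Sequence Model

**Corollary 2** *In the sequence model with $b=b_*$, as $n\to\infty$,*

$$\Lambda_\nu=(1+o(1))\max\{2\log n,\ c_\nu n^{2/(\nu+2)}\}$$

*uniformly in $\nu\ge0$. For a sequence $\nu=\nu_n$, we have $\Lambda_\nu\sim2\log n$ if and only if*

$$\limsup_{n\to\infty}\Big(\frac{2\log n}{\nu+2}-\log\log n\Big)\le\log2-1.$$

*Proof* The first assertion combines Theorem 3 with the theorem of Donoho and Johnstone that $\Lambda_\infty\sim2\log n$. Each of the two conditions in the second assertion forces $\nu\to\infty$, and then $c_\nu\to e$. Take logarithms. ∎

**Remark** In the sequence model, the construction can be made simple. The quantities $D_k$ are trimmed sums of squares, and $\delta_0$ can be soft thresholding at $\sqrt{2T\log n}$.

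To verify (2.16), note that for $b\le\rho n$ this threshold lies, on $\Omega$, between $t_1=\sqrt{2\log n}$ and $t_2=t_1\sqrt{1+11\alpha}$. The loss in coordinate $i$ is then at most $(|Z_i|+t_2)^2$. It is also at most the sum of the losses at the fixed thresholds $t_1$ and $t_2$. Soft thresholding at $t$ has the standard risk bound $\theta_i^2+e^{-t^2/2}$. So $\Omega$ contributes at most

$$\sum_i\min\{(1+t_2)^2,\ 2\theta_i^2+2/n\}\le(1+t_2)^2b_*(\theta).$$

When $\nu\to\infty$, (2.4) allows us to take $h=1_{\{w>\nu\}}$, with $en^{2/(\nu+2)}\sim L$ in place of $L$. The threshold is then computed from $X$ alone. The residual mean square enters only through a test, which returns $X$ when $T/(S/\nu)\ge\ell$.

**Example 2** Consider instead the Studentized Hodges estimate $X_i1\{|X_i|>t\sqrt{S/\nu}\}$, where $t=t_n$ is nonrandom. Suppose its inflation is $(2+o(1))\log n$. By Corollary 2, $\nu\to\infty$. With independent chi-square variables, its risk at zero is

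$$nP(\chi^2_3>t^2\chi^2_\nu/\nu)\ge nP(\chi^2_2>t^2\chi^2_\nu/\nu)=n(1+t^2/\nu)^{-\nu/2}.$$

Hence $t^2\ge\nu(n^{(2-o(1))/\nu}-1)$, and in particular $t\to\infty$.

If every $\theta_i$ equals $(1-\eta)t$, for a fixed small $\eta>0$, each coordinate is set to zero with probability tending to one. So the inflation is at least $(1-o(1))t^2$.

If $\nu\le a\log n$ along a subsequence, this lower bound is at least $\{a(e^{2/a}-1)-o(1)\}\log n$. Since $a(e^{2/a}-1)>2$, this is a contradiction. Thus $\nu/\log n\to\infty$ is necessary for this estimate.

### 2.5 Restricting the Global Maximum of the Risk

Like Hodges' estimate, (2.17) can have a maximum risk much larger than that of $X$. We now bound the maximum risk as well, in the spirit of the restricted minimax problem of DasGupta and Johnstone. The case $M=1$ below is exact minimaxity.

**Theorem 4** *Fix $M\ge1$ and $\tau,\epsilon\in(0,1)$, and put*

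$$\nu_M=\frac{\log n}{I(1/(1+M))}=\frac{2\log n}{\log(1+M)-M/(1+M)}.$$

*The following hold for every design with $n$ linearly independent predictors and every benchmark.*

*(a) If $\nu\le(1-\tau)\nu_M$ and $n\ge n_0(M,\tau)$, then every estimate with maximum risk at most $Mn$ has $R(0,1,\delta)\ge n^{\tau/2}$.*

*(b) If $\nu\ge(1+\tau)\nu_M$, then there is an estimate such that, for all $\theta$ and $\sigma$,*

$$R(\theta,\sigma,\delta)\le\min\big[\,Mn,\ \{(1+\epsilon)\Lambda_\infty+C\}\,b(\theta/\sigma)\big],$$

*where $C$ depends only on $M$, $\tau$ and $\epsilon$.*

*Proof* For (a), choose $B<1/(1+M)$ such that $(1-\tau)I(B)\le(1-2\tau/3)I(1/(1+M))$. Theorem 1(b) gives $R(0,1,\delta)\ge c\,n^{2\tau/3}e^{-C\sqrt{\log n}}$.

For (b), we may assume that $n$ is large, since otherwise $X$ will do. Choose $m\in(0,M)$ close to $M$, and then $\alpha\in(0,1/10)$ small, so that

$$u=\frac{1+3\alpha}{1+m}<1,\qquad(1+\tau)I(u)\ge I\Big(\frac1{1+M}\Big).$$

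We will also need $\alpha$ to be small in terms of $M$ and $m$. By (2.1),

$$P(S/\nu<u)\le1/n.\tag{2.19}$$

Take $\delta_0$ from Corollary 1. Put $\rho=\min(\rho_0,\rho_1)$, $k=\lfloor\rho n\rfloor$, $D=D_k$ and $\Delta=\operatorname{dist}(\theta,\mathcal U_k)$.

Let $\delta_0''$ be the projection of $\delta_0$ on the ball with center $\hat y_k$ and radius $3\sqrt{\alpha nD}$. Then $|\delta_0''-X|\le2\sqrt{nD}$. If $b\le\rho n$, Lemma 3(iii) shows that this ball contains $\theta$ on $\Omega$. As in (2.16), the estimate $\delta_0''$ therefore satisfies the bound in (2.14) for $b\le\rho n$.

*A strict improvement on $X$.* We use multiple shrinkage of the type introduced by George (1986). For $|\gamma|=k$, let $e_\gamma$ be the component of $X$ orthogonal to $V_\gamma$. Put $q=n/4$, and let the weights $w_\gamma$ be proportional to $|e_\gamma|^{-q}$ and have sum one. Define

$$g=\sum_\gamma w_\gamma\frac{e_\gamma}{|e_\gamma|^2},\qquad H=\sum_\gamma\frac{w_\gamma}{|e_\gamma|^2},\qquad\delta_1=X-\alpha n\frac S\nu\,g.$$

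Then $|g|^2\le H\le1/(nD)$. Since $\nabla w_\gamma=-qw_\gamma(e_\gamma/|e_\gamma|^2-g)$,

$$\operatorname{div}g=(n-k-2)H-q(H-|g|^2)\ge nH/2.$$

There are at most $2^n$ subsets, so the power mean inequality gives

$$H\ge\big(\operatorname{ave}_\gamma|e_\gamma|^{-q}\big)^{2/q}\ge2^{-8}/(nD).$$

As $E(nD)\le n+\Delta^2$, Jensen's inequality yields $EH\ge2^{-8}/(n+\Delta^2)$.

The field $g$ is smooth off $\mathcal U_k$, which has codimension greater than two. Its derivatives are bounded by a multiple of $H$, which is integrable. Thus the identity $E[Z\cdot g]=E\operatorname{div}g$ of Stein (1981) applies, and

$$\begin{aligned}R(\theta,1,\delta_1)&=n-2\alpha nE\operatorname{div}g+\alpha^2n^2(1+2/\nu)E|g|^2\\&\le n-2^{-9}\alpha\,\frac{n^2}{n+\Delta^2}.\end{aligned}\tag{2.20}$$

Our estimate $\delta$ equals $\delta_0''$ on the event $\mathcal E=\{D\le(1+m)S/\nu\}$, and equals $\delta_1$ otherwise.

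*The maximum risk.* Let $\mathcal G=\Omega\cap\{S/\nu\le1+\alpha\}$. Since $\nu\ge c\log n$, we have $P(\mathcal G^c)\to0$ uniformly as $n\to\infty$.

On $\mathcal G\cap\mathcal E$, the bounds (2.15) and $|g|^2\le1/(nD)$ give

$$|\delta_0''-\theta|^2\le n(m+O(\sqrt\alpha)),\qquad|\delta_1-\theta|^2\ge n(1-O(\alpha)).$$

The implied constants depend only on $M$. For small $\alpha$, the first loss therefore exceeds the second by at most $(M-1)n$.

On $\mathcal E$, both $|\delta_0''-\theta|^2$ and $\Delta^2$ are at most $2|Z|^2+8nD\le C(|Z|^2+nS/\nu)$. Hence

$$(n+\Delta^2)\,E\big[|\delta_0''-\theta|^2;\ \mathcal E\setminus\mathcal G\big]\le C\,E\big[(n+|Z|^2+nS/\nu)^2;\ \mathcal G^c\big]\le Cn^2\sqrt{P(\mathcal G^c)}.$$

Combining these two bounds with (2.20), we obtain

$$R(\theta,1,\delta)\le Mn-\Big(2^{-9}\alpha-C\sqrt{P(\mathcal G^c)}\Big)\frac{n^2}{n+\Delta^2}.$$

For large $n$, this is at most $Mn$ at every $\theta$.

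*The inflation.* If $b>\rho n$, then $R\le Mn\le Cb$. Suppose $b\le\rho n$. On $\mathcal E^c$ we have $S/\nu<D$, and therefore

$$|\delta_1-\theta|^2\le2|Z|^2+2nD.$$

On $\mathcal E^c\cap\Omega$, this is at most $5n$, and also $S/\nu<u$. By (2.19), this event contributes at most $5$ to the risk. By Lemma 3(i), the event $\mathcal E^c\setminus\Omega$ contributes at most $C$. Thus $R(\theta,1,\delta)\le R(\theta,1,\delta_0'')+C$, which proves (b). ∎
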